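# Tricriticality optimizes weak-bias decisions read from few neurons in the Integrated Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Integrated Ising Model describes a binary decision as a threshold crossing by the integrated activity of $N$ interacting neurons under global inhibition. Its authors proposed, from simulations and behavioral data, that the vicinity of its tricritical point favors decision making. We prove a precise form of this proposal. We let the integrator read only $r=o(N)$ neurons, fix the error rate, and take the limit of weak bias and then of large $N$. Temperature and inhibition range over any compact region of positive temperatures with the tricritical point in its interior. The parameters that minimize the reaction time then converge to the tricritical point. Suitably close to it, a single neuron decides asymptotically as fast as the best integrator of the whole network: the least relative delay is asymptotic to $\frac43(\frac{72}{25})^{1/4}r^{-3/4}N^{-1/4}$. For bounded $r$, the delay can vanish near no other point of the region. We also show that in every zero-field ferromagnetic network with couplings $O(1/N)$, however heterogeneous, a positive fraction of the neurons have a delay bounded away from zero.

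---

A choice between two options is commonly modeled by a decision variable (DV) that accumulates noisy evidence up to a threshold. The resulting drift-diffusion model (DDM) accounts for the trade-off between speed and accuracy, and is the continuum form of Wald's sequential test [1–3]. It does not say how the network that supplies the evidence should be tuned.

Tapinova et al. [4] introduced the Integrated Ising Model (IIM), in which two competing groups of binary neurons drive the DV and a global inhibition acts on both. Inhibition creates a tricritical point, where the ordering transition changes from second to first order. Their simulations and fits to two experiments led them to suggest that the brain operates near this point and benefits from it. No optimality theorem accompanied the suggestion, and there is reason to doubt that one exists: in related sensing models, critical slowing cancels or outweighs the gain in susceptibility [5, 6].

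Here we show that, for weak bias and large networks, the tricritical point is optimal once the integrator reads only a small fraction of the neurons. The collective signal must then be amplified above the noise of the neurons that are read, and the amplification must stay linear. At an ordinary critical point a bounded number of neurons cannot meet both demands. Global inhibition removes the leading nonlinearity, and a single neuron then suffices. We find the optimal tuning and the exact leading order of the remaining delay. We also show that heterogeneous ferromagnetic couplings of size $O(1/N)$ cannot replace inhibition. All proofs are in the Supplementary Information (SI).

## Theoretical model

There are $N$ neurons $\sigma_i\in\{0,1\}$ in two groups of size $n=N/2$, with $c_i=1$ in group I and $c_i=-1$ in group II. Put
$$S=\sum_i c_i\sigma_i,\qquad K=\sum_i\sigma_i,\qquad V=S/N.$$
With global inhibition $\eta\ge0$ and bias $\epsilon$, the Hamiltonian is
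$$\mathcal H=-\frac{S^2}{N}+\eta K-\frac\epsilon2 S. \tag{1}$$
This is the Hamiltonian of [4] with $\epsilon_1=-\epsilon_2=\epsilon/2$ and with $\eta$ shifted by $1/N$. The sign of $\epsilon$ marks the correct option.

At temperature $T$, write $\beta=1/T$, $\theta=\eta/T$ and $b=\epsilon/(2T)$. The Gibbs measure is $\mu_b\propto\mu\, e^{bS}$, and $\langle\cdot\rangle$ is the average in the unbiased measure $\mu$. Without bias, each neuron is refreshed at rate one and set to "on" with its conditional probability
$$p_i=\phi\Big(2\beta c_iV-\theta+\frac{\beta(1-2\sigma_i)}N\Big),\qquad \phi(x)=\frac1{1+e^{-x}}. \tag{2}$$
These are the exact Glauber rates of (1). The $1/N$ term, omitted in [4], removes the self-interaction.

With bias we allow any single-flip rates that are smooth in $b$, reduce to the above at $b=0$, and satisfy detailed balance for $\mu_b$. One choice is the Glauber rates of $\mu_b$, as in [4]. Another is the *symmetric rates*, in which the bias multiplies the rate of each flip by $e^{b\Delta S/2}$.

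The integrator reads a pool $P$ of $r\ge1$ neurons, divided between the groups as evenly as possible:
$$Y=\sum_{i\in P}c_i\big(\sigma_i-\langle\sigma_i\rangle\big),\qquad \mathrm{DV}(t)=\int_0^tY(\sigma(t'))\,dt'. \tag{3}$$
A decision occurs when the DV reaches $\pm L$, and RT is its mean time. The case $r=N$ is the DV of [4], up to scale.

Convenient coordinates on the phase diagram are
$$\lambda=1-2\beta w,\qquad \kappa=1-6w,\qquad\text{where } p=\phi(-\theta),\quad w=p(1-p). \tag{4}$$
The second-order line is $\lambda=0$, $\kappa\le0$. It ends at the tricritical point $\lambda=\kappa=0$, that is, $T=1/3$ and $\eta=\frac13\ln(2+\sqrt3)\approx0.439$.

## Speed and accuracy of an integrated readout

This section applies to the Glauber dynamics of any strictly positive measure $\mu$ on $\{0,1\}^N$, and to any centered function $Y$ of the configuration with $\langle YS\rangle>0$.

Let $w_i=p_i(1-p_i)$ and $\partial_if=f|_{\sigma_i=1}-f|_{\sigma_i=0}$. The negative of the generator and the Dirichlet form are
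$$\mathcal Gf=\sum_i(\sigma_i-p_i)\partial_if,\qquad \mathcal E(f,g)=\langle f\,\mathcal Gg\rangle=\sum_i\langle w_i\,\partial_if\,\partial_ig\rangle .$$
Put $A=\mathcal E(S,S)=\sum_i\langle w_i\rangle$. The mean number of flips per unit time is $2A$. The diffusion coefficient of the DV is [7]
$$D(Y)=\langle Y\mathcal G^{-1}Y\rangle=\sup_f\frac{\langle Yf\rangle^2}{\mathcal E(f,f)}, \tag{5}$$
and $\sqrt D$ is a Hilbert norm on centered functions. Define the *efficiency* $Q$ and the *relative delay* $\delta$ by
$$Q=\frac{\langle YS\rangle^2}{A\,D(Y)},\qquad \delta=\frac1Q-1. \tag{6}$$

**Proposition 1.** *Fix $N$, an initial configuration, and $\alpha\in(0,\frac12)$. Put $\psi(\alpha)=(1-2\alpha)\ln\frac{1-\alpha}\alpha$ and $L=\frac{D(Y)}{|b|\langle YS\rangle}\ln\frac{1-\alpha}\alpha$. As $b\to0$, the error rate tends to $\alpha$ and*
$$\mathrm{RT}\sim\frac{\psi(\alpha)}{b^2A}\,(1+\delta). \tag{7}$$
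*Always $\delta\ge0$, with equality exactly when $Y$ is proportional to $\mathcal GS$. For the symmetric rates, every sequential test of $b$ against $-b$ that uses the complete trajectory, and has both error rates at most $\alpha+o(1)$, has mean duration at least $(1-o(1))\psi(\alpha)/(b^2A)$.*

Thus $\delta$ is the relative excess of the reaction time over that of the best integrator of the whole network, linear or not. For the symmetric rates it is also the excess over the best decision rule of any kind. The proposition rests on standard arguments [3, 7]. The question is how small $\delta$ can be when $r\ll N$.

## Comparison with other models of critical sensing

Skoge, Meir and Wingreen [5] found that coupling Ising receptors does not improve their time-averaged signal-to-noise ratio. Vennettilli, Erez and Mugler [6] found that critical slowing lowers an information rate. Azizpour et al. [8] showed that a finite integration time moves the optimum away from criticality.

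The idea that criticality helps by lifting a signal above readout noise appears in Graf and Machta [9]. Near their bifurcation, spike timing retains about two thirds of the information in the voltage.

The closest result is that of Wang, Zhang, Ding and Kwek [10], who treat an all-to-all network at an ordinary critical point. They prove that one spin retains more than half of the full Fisher information rate; its time average retains about $0.557$ in the Curie–Weiss case. They also prove that the best decoder of $r$ spins loses a fraction of order $1/r$. Complete recovery in their setting therefore needs $r\to\infty$.

Theorem 2 below gives complete recovery with $r=1$ for the symmetric rates. The time average of $Y$ supplies the Cramér–Rao lower bound $\langle YS\rangle^2/2D(Y)=AQ/2$ on the Fisher rate of the pool, and the full Fisher rate is $A/2$. For the Glauber rates of $\mu_b$, the bias also changes how often each group flips, and the full rate is $\sum_i\langle w_i(1-2w_i)\rangle$. At our optimum one neuron then retains asymptotically at least $3/4$ of it, and no integrator of the whole network retains more than that fraction.

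Pairing neurons from opposite groups turns the equilibrium IIM into a mean-field Blume–Capel model. Its static limit laws near the tricritical point and its mixing times were studied in [11, 12].

## Optimality of the IIM near the tricritical point

Fix a compact set $\Omega\subset\{T>0,\ \eta\ge0\}$ with the tricritical point in its interior. Let $N\to\infty$ with $1\le r=r_N=o(N)$.

**Theorem 2.**

*(i) The least relative delay satisfies*
$$\min_{\Omega}\delta\sim\frac43\Big(\frac{72}{25}\Big)^{1/4}r^{-3/4}N^{-1/4}. \tag{8}$$
*Every sequence of minimizers converges to the tricritical point, with*
$$\lambda\sim\Big(\frac{72\,r}{25}\Big)^{1/8}N^{-5/8},\qquad \kappa\sim\frac2{N\lambda}. \tag{9}$$

*(ii) For each neighborhood of the tricritical point there is $c>0$ such that, for large $N$, $\delta\ge c\,r^{-2/3}$ everywhere in $\Omega$ outside that neighborhood.*

*(iii) Let $\mathcal T=\lim_{\epsilon\to0}\epsilon^2\,\mathrm{RT}$ at error rate $\alpha$. Then*
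$$\min_\Omega\mathcal T\sim\frac{8\,\psi(\alpha)}{3N}.$$
*Parameters that attain this minimum up to a factor $1+o(1)$ converge to the tricritical point. On the part of $\Omega$ with $\eta=0$, $\mathcal T\ge(1-o(1))\,4\psi(\alpha)/N$.*

For bounded $r$, parts (i) and (ii) say that the delay can vanish near the tricritical point and nowhere else in $\Omega$. Part (iii) needs no benchmark. At the same stimulus and error rate, the tricritical point gives the fastest decisions, and removing the inhibition lengthens them asymptotically by a factor of at least $3/2$.

Parts (i) and (ii) follow from an asymptotic law for the delay. For $\lambda>0$ define
$$\Lambda=\frac{N\lambda^2}{r}+\frac{\big(\kappa-\frac2{N\lambda}\big)^2}{18\,w^2N^2\lambda^4}+\frac{24}{25\,N^4\lambda^6}. \tag{10}$$

**Theorem 3.** *Let $(T,\eta)\in\Omega$ depend arbitrarily on $N$, and let $r=o(N)$.*

*(a) If $\delta\to0$, then $\lambda>0$ for large $N$ and $\delta\ge(1-o(1))\Lambda$.*

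*(b) If $\lambda>0$, $\Lambda\to0$ and $\max(\kappa,0)^2=o(\lambda)$, then $\delta\sim\Lambda$.*

The first term of (10) is the noise of the neurons in the pool. For one neuron it is small when $\lambda\ll N^{-1/2}$. The second term comes from the cubic nonlinearity of the collective dynamics. At fixed $\kappa\ne0$ it is small when $\lambda\gg N^{-1/2}$, so the two conditions conflict. Inhibition can cancel the second term. The third, quintic, term needs only $\lambda\gg N^{-2/3}$. This opens the window $N^{-2/3}\ll\lambda\ll N^{-1/2}$.

## Networks without global inhibition

In the variables $\xi_i=c_i(2\sigma_i-1)$, the IIM with $\eta=0$ is a zero-field ferromagnet with equal couplings. One might hope to replace inhibition by a better choice of couplings. We therefore consider all measures
$$\mu(\xi)\propto\exp\Big(\sum_{i<j}J_{ij}\xi_i\xi_j\Big),\qquad 0\le J_{ij}\le\frac BN, \tag{11}$$
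with the temperature absorbed in $J$. These networks have excitation within the groups and cross-inhibition between them, with any pattern of strengths. They may be ordered, critical or disordered.

**Theorem 4.** *For each $B$ and $r$ there are $\delta_*>0$ and $N_0$ with the following property. Take any network (11) with $N\ge N_0$, and any partition of its neurons into pools of size at most $r$. Then at least $N/(2+2B)$ neurons lie in pools whose readout (3) has $\delta>\delta_*$.*

In the IIM tuned as in (9) with $r=1$, by contrast, every neuron has $\delta\to0$.

## Discussion

Theorems 2–4 give global inhibition a definite function in this model. It keeps a strongly amplifying network linear, so that a few neurons carry evidence as good as that of the entire population. At the optimum a neuron is "on" with limiting probability $(3-\sqrt3)/6\approx0.21$. The mechanism may bear on the observation that single cortical neurons can match an animal's perceptual sensitivity [13]. We have not tested this against data.

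The conclusion differs from the proposal in [4] in two respects. First, the optimum (9) lies just inside the disordered phase, at a temperature slightly below $1/3$, whereas [4] favors the ordered or intermittent side. Second, the restriction on the readout is essential. For $r=N$ the delay tends to zero at every fixed point with $\lambda>0$ and $\kappa\le0$ (SI S4).

The bias tends to zero before $N$ grows. At the optimum the relaxation time is asymptotic to $1/\lambda$, of order $N^{5/8}$ for bounded $r$, and the theorems do not describe decisions made within that time. The lower bounds in Theorems 2–4 concern the pool integrators (3), not arbitrary decoders of the pool. Theorem 4 leaves sparse and frustrated networks open.

## References

1. R. Ratcliff and G. McKoon, Neural Comput. **20**, 873 (2008).
2. R. Bogacz, E. Brown, J. Moehlis, P. Holmes and J. D. Cohen, Psychol. Rev. **113**, 700 (2006).
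3. A. Wald, *Sequential Analysis* (Wiley, 1947).
4. O. Tapinova, T. Finkelman, T. Reitich-Stolero, R. Paz, A. Tal and N. S. Gov, PNAS **122**, e2423557122 (2025); arXiv:2411.11143.
5. M. Skoge, Y. Meir and N. S. Wingreen, Phys. Rev. Lett. **107**, 178101 (2011).
6. M. Vennettilli, A. Erez and A. Mugler, Phys. Rev. E **102**, 052411 (2020).
7. C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986).
8. S. Azizpour, V. Priesemann, J. Zierenberg and A. Levina, arXiv:2602.09491.
9. I. R. Graf and B. B. Machta, arXiv:2305.05647.
10. P. Wang, Y.-X. Zhang, H.-T. Ding and L.-C. Kwek, arXiv:2610.15364.
11. M. Costeniuc, R. S. Ellis and P. T. Otto, J. Stat. Phys. **127**, 495 (2007).
12. Y. Kovchegov, P. T. Otto and M. Titus, arXiv:1102.3406.
13. K. H. Britten, M. N. Shadlen, W. T. Newsome and J. A. Movshon, J. Neurosci. **12**, 4745 (1992).
14. C. Stein, *Approximate Computation of Expectations* (IMS, 1986).
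15. R. Bubley and M. Dyer, Proc. 38th FOCS, 223 (1997).
16. R. B. Griffiths, J. Math. Phys. **8**, 478 (1967); D. G. Kelly and S. Sherman, J. Math. Phys. **9**, 466 (1968).
17. R. B. Griffiths, C. A. Hurst and S. Sherman, J. Math. Phys. **11**, 790 (1970).
18. C. J. Thompson, Commun. Math. Phys. **24**, 61 (1971).

---

# Supplementary Information

## S1. The weak-bias limit

We prove Proposition 1.

*Nonnegativity of the delay.* Put $a=\langle YS\rangle$. We have $D(\mathcal GS)=A$, and the $D$-inner product of $Y$ with $\mathcal GS$ is $a$. Hence
$$D\Big(Y-\frac aA\mathcal GS\Big)=D(Y)-\frac{a^2}A=\frac{a^2}A\,\delta. \tag{S1}$$
This gives $\delta\ge0$ and the equality case. With (5), it also gives, for every $f$,
$$\Big|\langle Yf\rangle-\frac aA\,\mathcal E(S,f)\Big|\le a\sqrt{\frac{\delta\,\mathcal E(f,f)}A}. \tag{S2}$$

*Error rate and reaction time.* Take $b>0$; the other sign is treated in the same way. The stationary mean of $Y$ is $\bar Y_b=ab+O(b^2)$. Let $\mathcal G_b$ be the negative of the biased generator, and let $u_b=\mathcal G_b^{-1}(Y-\bar Y_b)$. This function is bounded and converges to $u_0$ as $b\to0$. The process
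$$\mathrm{DV}(t)-\bar Y_bt+u_b(\sigma(t))-u_b(\sigma(0))$$
is a martingale with bounded jumps. The chain is finite and mixes uniformly in small $b$. So, over times of order $b^{-2}$, the predictable quadratic variation per unit time tends in probability to $2\mathcal E(u_0,u_0)=2D(Y)$.

By the martingale functional central limit theorem, $b\,\mathrm{DV}(t/b^2)$ converges to a Brownian motion with drift $a$ and variance $2D(Y)t$. The error rate therefore tends to $1/(1+e^{abL/D(Y)})=\alpha$. Optional stopping gives $\bar Y_b\,\mathrm{RT}=L(1-2\alpha+o(1))+O(1)$, which is (7).

*Arbitrary tests.* Let $F(\sigma)$ be the total unbiased flip rate, so $\langle F\rangle=2A$. Let $t_*$ be a stopping time of finite mean. For the symmetric rates, the relative entropy between the laws of the trajectory up to $t_*$ under $b$ and $-b$ is
$$\Big(\frac{b^2}2+O(b^3)\Big)\,\mathbb E_b\int_0^{t_*}F(\sigma(t))\,dt=\big(b^2A+O(b^3)\big)\,\mathbb E_bt_*+O(b^2).$$
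The equality uses the martingale above with $F$ in place of $Y$. By the data-processing inequality, this relative entropy is at least that between the two laws of the decision, which is at least $\psi(\alpha)-o(1)$. ∎

## S2. Decomposition of the delay

In S2–S5 the parameters lie in $\Omega$, and all estimates are uniform over $\Omega$. Each $w_i$ is bounded below, so $A\asymp N$.

### Mean-field drift

Define
$$h(x)=x-\tfrac12\big[\phi(2\beta x-\theta)-\phi(-2\beta x-\theta)\big].$$
The mean-field equation of [4] is $h(V)=0$. In every configuration,
$$\mathcal GS=Nh(V)+O(|V|),\qquad \sum_iw_i=Nw+O(N|V|+1),\qquad \sum_ip_i=Np+O(NV^2+1). \tag{S3}$$
The last two estimates follow directly from (2). For the first, put
$$\Psi(x,k)=k\phi(x-\beta/N)+(n-k)\phi(x+\beta/N)-n\phi(x).$$
If $K_{\rm I},K_{\rm II}$ count the active neurons in the two groups, then
$$Nh(V)-\mathcal GS=\Psi(2\beta V-\theta,K_{\rm I})-\Psi(-2\beta V-\theta,K_{\rm II}).$$
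This is $O(|V|)$, because $\partial_x\Psi=O(1)$, $\partial_k\Psi=O(1/N)$ and $K_{\rm I}-K_{\rm II}=NV$.

Taylor expansion gives $h(x)=\lambda x+h_3x^3+h_5x^5+O(|x|^7)$, with
$$h_3=-\frac{(2\beta)^3w\kappa}6,\qquad h_5=-\frac{(2\beta)^5w(1-30w+120w^2)}{120}. \tag{S4}$$
These coefficients never vanish together. At the tricritical point $h_5=36/5$.

### Three contributions

Put
$$v=\langle S^2\rangle,\qquad \ell=A/v,\qquad s=\sqrt v/N,\qquad z=V/s.$$
Then $\langle z^2\rangle=1$ and $s^2=A/(N^2\ell)\asymp1/(N\ell)$.

Let $r_G$ be the number of pool neurons in group $G$, and let $d=r_{\rm I}-r_{\rm II}\in\{0,\pm1\}$. Then
$$Y=\frac rNS+\frac dN(K-\langle K\rangle)+Y_{\rm I}-Y_{\rm II},\qquad Y_G=\sum_{i\in G}\Big(\mathbf 1_{i\in P}-\frac{r_G}n\Big)\sigma_i .$$
The operator $\mathcal G$ commutes with permutations within a group and with the exchange of the groups. Averaging over permutations of $G$ annihilates $Y_G$ and fixes the other three terms. The exchange reverses $S$ and fixes $K$. So the four terms are orthogonal, both in $L^2(\mu)$ and for $D$.

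It follows that $\langle YS\rangle=rv/N$ and $\delta=\delta_0+\delta_1+\delta_2$, where
$$\delta_0=\frac{\ell^2D(S)}A-1,\qquad \delta_1=\frac{N^2\ell^2}{r^2A}\big[D(Y_{\rm I})+D(Y_{\rm II})\big],\qquad \delta_2=\frac{d^2\ell^2}{r^2A}D(K-\langle K\rangle). \tag{S5}$$
All three are nonnegative, since $\delta_0$ is the delay of the readout $S$.

In a given configuration, (2) shows that within a group $p_i$ takes one value on the active neurons and another on the inactive ones, and these differ by $O(1/N)$. The coefficients of $Y_G$ sum to zero. Therefore
$$\mathcal GY_G=(1+O(1/N))\,Y_G\ \text{ pointwise},\qquad \mathcal E(Y_G,Y_G)=r_G\Big(1-\frac{r_G}n\Big)\frac AN. \tag{S6}$$
Taking $f=Y_G$ in (5), and using $r=o(N)$, gives
$$\delta_1\ge(1-o(1))\,N\ell^2/r. \tag{S7}$$

### The nonlinear residual

Put $\rho=(\mathcal GS-\ell S)/(\ell\sqrt v)$. By (S1) with $Y=S$, and by (S3),
$$\delta_0=\ell D(\rho),\qquad \rho=q(z)+O\Big(\frac{s^6}\ell|z|^7+s^2|z|\Big), \tag{S8}$$
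where
$$q(z)=\Big(\frac\lambda\ell-1\Big)z+\frac{h_3s^2}\ell z^3+\frac{h_5s^4}\ell z^5 .$$
Expand $q=q_1H_1+q_3H_3+q_5H_5$ in the monic Hermite polynomials of the standard Gaussian. Then $q_5=h_5s^4/\ell$ and $q_3=h_3s^2/\ell+10q_5$.

We claim that if $\lambda\to0$, $\ell\sim\lambda$ and $s\to0$, then
$$\frac{N\ell^2}r+2q_3^2+24q_5^2\sim\Lambda. \tag{S9}$$
Indeed, (S3) gives $A\sim Nw$. Hence $s^2\sim w/(N\lambda)$ and $N\lambda\to\infty$. Also $2\beta w\to1$, so
$$\frac{h_3s^2}\ell=-(1+o(1))\frac{\kappa}{6wN\lambda^2}.$$
We may pass to a subsequence on which $\kappa$ converges. If the limit is nonzero, then $q_5=o(q_3)$, and both sides of (S9) are asymptotic to $N\lambda^2/r+\kappa^2/(18w^2N^2\lambda^4)$. If $\kappa\to0$, then $w\to1/6$ and $h_5\to36/5$, so
$$q_5\sim\frac1{5N^2\lambda^3},\qquad q_3=-\frac{\kappa-2/(N\lambda)}{N\lambda^2}+o\Big(\frac{|\kappa|}{N\lambda^2}+\frac1{N^2\lambda^3}\Big).$$
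The error is $o(\sqrt\Lambda)$, and (S9) follows again.

## S3. Lower bound on the delay

We prove Theorem 3(a). Assume $\delta\to0$. Then $\delta_0\to0$. By (S7), $\ell\to0$, so $v\to\infty$.

### A small delay forces Gaussian fluctuations

This step uses only $\delta_0\to0$ and $v\to\infty$. Let $\tau=\sum_iw_i/A$, which lies between two positive constants. For a fixed $g$ with bounded first and second derivatives,
$$\partial_ig(z)=c_iv^{-1/2}\big(g'(z)+O(v^{-1/2})\big).$$
Inserting this into the Dirichlet form, and using (5) and (S8), gives
$$\langle\rho\,g(z)\rangle=\langle\tau g'(z)-zg(z)\rangle+o(1),\qquad \langle\rho\,g(z)\rangle^2\le\delta_0\big(\langle\tau g'(z)^2\rangle+o(1)\big). \tag{S10}$$
In particular $\langle\tau g'(z)-zg(z)\rangle\to0$.

We first show that $s\to0$. Otherwise $|z|\le R$ for some constant $R$ along a subsequence, since $|V|\le\frac12$. Take $g(z)=z^{2j+1}$ on $[-R,R]$. With $c>0$ a lower bound for $\tau$,
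$$R^2\langle z^{2j}\rangle\ge\langle z^{2j+2}\rangle\ge(2j+1)\,c\,\langle z^{2j}\rangle-o(1).$$
Since $\langle z^{2j}\rangle\ge1$, this is impossible for a large fixed $j$.

By (S3), $\tau\to1$ in $L^1$. The laws of $z$ are tight, and every limit satisfies $\mathbb E[g'(Z)-Zg(Z)]=0$ for $g\in C_c^\infty$. By Stein's characterization [14], $z$ converges in law to a standard Gaussian $Z$.

### The cost of the nonlinearity

Define
$$\|q\|^2=q_1^2+2q_3^2+24q_5^2,\qquad \Gamma=\|q\|^2+N\ell^2/r .$$
All norms on polynomials of degree at most five are equivalent, and $|h_3|+|h_5|$ is bounded below. Hence $s^4/\ell=O(\|q\|)$. Since $\ell\le\sqrt{r\Gamma/N}$, we also have $s^4=O(\ell\|q\|)=o(\Gamma)$. By (S8), therefore, $\rho=q(z)+o(\sqrt\Gamma)$ uniformly on bounded sets of $z$.

Pass to a subsequence on which $q/\|q\|$ converges to a polynomial $\bar q$. For $g\in C_c^\infty$ with $\mathbb Eg'(Z)^2=1$, (S10) gives
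$$(1+o(1))\sqrt{\delta_0}\ge\|q\|\,\mathbb E[\bar q(Z)g(Z)]-o(\sqrt\Gamma).$$
Gaussian integration by parts gives $\mathbb E[H_j(Z)g(Z)]=\mathbb E[H_{j-1}(Z)g'(Z)]$, and $\mathbb EH_{j-1}(Z)^2=(j-1)!$. Derivatives of $C_c^\infty$ functions are dense in the Gaussian $L^2$ space. So the supremum of $\mathbb E[\bar q(Z)g(Z)]$ over these $g$ is $\|\bar q\|=1$.

Every subsequence has such a further subsequence. Hence $\sqrt{\delta_0}\ge\|q\|-o(\sqrt\Gamma)$ along the whole sequence. Together with (S7), this gives $\delta\ge(1-o(1))\Gamma$.

In particular $q\to0$. Its coefficient of $z$ then shows $\lambda\sim\ell$, so $\lambda>0$ for large $N$. Finally, (S9) gives $\Gamma\ge(1-o(1))\Lambda$. ∎

## S4. Upper bound on the delay

We prove Theorem 3(b). The condition $\Lambda\to0$ implies
$$\lambda\to0,\qquad N^2\lambda^3\to\infty,\qquad \kappa/(N\lambda^2)\to0.$$
Write $x_+=\max(x,0)$.

### Spectral gap

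We use path coupling [15]. Refresh the same neurons at the same times in two copies, with the same uniform variables. Their expected Hamming distance contracts at rate at least $1-\max_{\sigma,j}\sum_i|\partial_jp_i|$. Lipschitz constants then contract at this rate under the semigroup. Applied to an eigenfunction, this bounds the spectral gap of $\mathcal G$ from below by the same rate.

Put $\chi=\cosh\theta$ and $1+u=\cosh(2\beta V)$. By (2),
$$\sum_i|\partial_jp_i|\le\beta\big[\phi'(2\beta V-\theta)+\phi'(2\beta V+\theta)\big]+O(1/N)=\beta\,\frac{1+\chi+\chi u}{(1+\chi+u)^2}+O(1/N).$$
For $u\ge0$,
$$(1+\chi)(1+\chi+\chi u)-(1+\chi+u)^2=(1+\chi)(\chi-2)u-u^2\le\tfrac14(1+\chi)^2(\chi-2)_+^2 .$$
Since $\beta/(1+\chi)=1-\lambda$ and $\chi-2=(1+\chi)\kappa$, we obtain
$$\mathrm{gap}\ge\lambda-O(\kappa_+^2)-O(1/N)=(1-o(1))\lambda. \tag{S11}$$
Thus $D(f)\le2\langle f^2\rangle/\lambda$ for centered $f$ and large $N$. The same calculation gives $h'>0$ everywhere, so these parameters lie in the disordered phase.

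### Moments and a first bound

Let $z_0=V\sqrt{N\lambda}$. A flip changes it by $\sqrt{\lambda/N}$. The Poincaré inequality gives
$$\operatorname{Var}(z_0^j)\le C_j\langle(1+|z_0|)^{2j-2}\rangle .$$
Since $\langle z_0\rangle=0$, induction shows that every moment of $z_0$ is bounded.

The functions $\mathcal GS$ and $\rho$ are $D$-orthogonal, because $\langle S\rho\rangle=0$. So, for any number $m$,
$$\frac{D(\mathcal GS-mS)}A=\Big(1-\frac m\ell\Big)^2+\Big(\frac m\ell\Big)^2\delta_0. \tag{S12}$$
For $m=\lambda$, the left side is at most
$$C\Big(\frac{\kappa^2}{N^2\lambda^4}+\frac1{N^4\lambda^6}+\frac1{N^2\lambda^2}\Big),$$
by (S3), (S4), (S11) and the moment bounds. This tends to zero, so $\ell\sim\lambda$ and $\delta_0\to0$. Since $\mathrm{gap}\le\ell$, the gap is asymptotic to $\lambda$. The argument up to this point also applies at fixed $\lambda>0$ and $\kappa\le0$, which proves the statement about $r=N$ in the Discussion.

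By the first step of S3, $z$ tends to a standard Gaussian, now with convergence of all moments. Equation (S9) applies. Also $q\to0$, and $\rho\to0$ in $L^4$ by (S8).

### The sharp constant

The total flip rate is
$$F=2\sum_iw_i+\sum_i(\sigma_i-p_i)(1-2p_i)=2Nw+(1-2p)\,\mathcal GK+O(N|V|+1).$$
Since $\partial_i\mathcal GK=O(1)$,
$$\langle(\mathcal GK)^2\rangle=\mathcal E(K,\mathcal GK)=O(N). \tag{S13}$$
Hence $F/(2A)\to1$ in probability, and in $L^4$ because it is bounded. For a fixed polynomial $g$ of degree at most five, Taylor expansion of each jump gives
$$\frac{\mathcal Gg(z)}\ell=(z+\rho)g'(z)-\frac F{2A}g''(z)+O\big(v^{-1/2}(1+|z|)^2\big).$$
Therefore $\mathcal GH_j(z)/\ell-jH_j(z)\to0$ in $L^2$ for $j=3,5$.

Put $f=q_3H_3(z)/3+q_5H_5(z)/5$. We have $|q_3|+|q_5|+s^4/\ell=O(\sqrt\Lambda)$ and $\ell=o(\sqrt\Lambda)$, so $s^2=o(\sqrt\Lambda)$. By (S8),
$$\rho-q_1z=\mathcal Gf/\ell+o(\sqrt\Lambda)\quad\text{in }L^2 .$$
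The triangle inequality for $\sqrt D$, with (S11) for the remainder, gives
$$\sqrt{\ell D(\rho-q_1z)}\le\sqrt{\mathcal E(f,f)/\ell}+o(\sqrt\Lambda)=\sqrt{2q_3^2+24q_5^2}+o(\sqrt\Lambda).$$
Taking $m=\ell(1+q_1)$ in (S12) gives $(1+q_1)^2\delta_0\le\ell D(\rho-q_1z)$. Hence
$$\delta_0\le2q_3^2+24q_5^2+o(\Lambda). \tag{S14}$$

### The noise of the pool

By (S6) and (S11),
$$\sqrt{D(Y_G)}\le\sqrt{D(\mathcal GY_G)}+\sqrt{D(Y_G-\mathcal GY_G)}\le\big(1+O(N^{-1}\lambda^{-1/2})\big)\sqrt{\mathcal E(Y_G,Y_G)} .$$
Thus $\delta_1\le(1+o(1))N\ell^2/r$.

Since $K=\mathcal GK+\sum_ip_i$, equations (S3) and (S13) give $\operatorname{Var}K=O(N+\lambda^{-2})$. Therefore
$$\delta_2=O\Big(\frac1{r^2}\Big(\lambda+\frac1{N\lambda}\Big)\Big).$$
Take the weighted geometric means of the first and third terms of (10), with weights $(\frac78,\frac18)$ and $(\frac58,\frac38)$. They show that $r^{-7/8}N^{3/8}\lambda$ and $r^{-5/8}N^{1/8}/(N\lambda)$ are both $O(\Lambda)$. So $\delta_2=O(N^{-1/8}\Lambda)$.

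Adding the three contributions and using (S9) gives $\delta\le(1+o(1))\Lambda$. In particular $\delta\to0$, and part (a) supplies the reverse inequality. ∎

## S5. Location of the optimum

We prove Theorem 2.

### Least delay

Put $y=N\lambda^2$. The first and third terms of (10) sum to
$$\frac yr+\frac{24}{25Ny^3}.$$
This has a unique minimum at $y=(72r/25N)^{1/4}$, where it equals the right side of (8).

Near the tricritical point, $(\lambda,\kappa)$ are local coordinates. For large $N$ we can therefore impose (9) with equality inside $\Omega$. The second term of (10) then vanishes, and $\kappa^2/\lambda=4/(N^2\lambda^3)\to0$. Theorem 3(b) gives the upper bound in (8).

Any sequence of minimizers thus has $\delta\to0$, and Theorem 3(a) gives the matching lower bound. It also forces $y$ to be asymptotic to its optimal value, and the second term of (10) to be negligible against the third. These two statements are (9). This proves (i).

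### Away from the tricritical point

Suppose (ii) fails. Then $\delta r^{2/3}\to0$ along a sequence of parameters outside the neighborhood. Theorem 3(a) gives $\Lambda\to0$, so $\lambda\to0$ and $N\lambda\to\infty$. Hence $|\kappa|$ is bounded below, and
$$\Lambda\ge\frac yr+\frac c{y^2}\ge c'r^{-2/3}.$$
This contradicts Theorem 3(a).

### Shortest reaction time

By (7), $\mathcal T=4\psi(\alpha)/(NW)$, where $W=\beta^2AQ/N$. At the parameters (9), $W\to9\cdot\frac16=\frac32$.

Now take any sequence along which the parameters converge and $W$ is bounded away from zero. Then $\delta$ is bounded. By (S7) and $r=o(N)$, $\ell\to0$. Thus
$$v/N\to\infty,\qquad D(S)=(1+\delta_0)v^2/A=O(N^3). \tag{S15}$$

Let $Z$ be an independent standard Gaussian. Completing the square and summing over $\sigma$ (the Hubbard–Stratonovich transformation) shows that $V+Z/\sqrt{2\beta N}$ has density proportional to $e^{-NU(x)}$, with $U(x)=2\beta\int_0^xh$. The potentials $U$ grow quadratically, uniformly on $\Omega$. They converge locally uniformly, with their derivatives, to an even analytic function $U_\infty$, which has finitely many global minimizers.

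Suppose $U_\infty$ has a positive minimizer, and let $x_0$ be the smallest. Laplace's method and the Gaussian tail bound for $Z$ give
$$\mu\big(x_0/5\le|V|\le3x_0/5\big)\le e^{-cN},\qquad \mu\big(|V|\ge x_0/2\big)\ge e^{-o(N)} .$$
Let $g$ be odd, zero on $[0,x_0/4]$, one on $[x_0/2,\infty)$, and linear between. Then $\langle Sg(V)\rangle\ge e^{-o(N)}$, while $\mathcal E(g(V),g(V))\le Ce^{-cN}$. By (5), $D(S)$ grows exponentially, contradicting (S15).

So $0$ is the only minimizer. Hence $V\to0$ in probability, $A/N\to w$, and the limit of $\lambda$ is nonnegative. If that limit were positive, then $cx^2\le U(x)\le Cx^2$ for all $x$ and large $N$. This would give $v=O(N)$, again contradicting (S15).

The limit therefore has $\lambda=0$. Since $0$ minimizes $U_\infty$, it also has $h_3\ge0$. Thus $w\ge\frac16$ and $\beta=1/(2w)\le3$ in the limit. Using $Q\le1$,
$$\limsup W\le\beta^2w=\beta/2\le3/2 .$$
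The last inequality is an equality only at the tricritical point. If $\eta=0$, then $w=\frac14$ and $\beta=2$, so $\limsup W\le1$. Compactness of $\Omega$ now gives (iii). ∎

## S6. Ferromagnetic networks in zero field

We prove Theorem 4. Take $J$ symmetric with zero diagonal. In this section put
$$M=\sum_i\xi_i,\qquad y_i=\sum_jJ_{ij}\xi_j,\qquad a_i=\langle\xi_iM\rangle,\qquad v=\langle M^2\rangle=\sum_ia_i .$$
For $t\ge0$, let $m_i(t)$ be the mean of $\xi_i$ in the measure proportional to $\mu e^{tM}$, and let $m=\sum_im_i$.

We use two classical results for ferromagnets in a nonnegative field.

- **Griffiths' inequalities [16].** Products of spins have nonnegative means and nonnegative covariances. In particular $v\ge N$, and each $m_i$ increases with the couplings.
- **The GHS inequality [17].** Each $m_i$ is concave on $t\ge0$. Hence $m_i\le ta_i$ and $\langle e^{tM}\rangle\le e^{t^2v/2}$. Expanding the last bound at $t=0$ gives $\langle M^4\rangle\le3v^2$.

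### A strongly amplifying ferromagnet saturates

**Lemma.** *For all $i$ and $t>0$,*
$$a_i\le(1+B)\frac vN,\qquad \Big(\frac{m(t)}{tv}\Big)^4\le\frac{3\,(B^3+N^3/v^2)}{t^2v}. \tag{S16}$$

*Proof.* We start from the classical mean-field bound (cf. [18])
$$\operatorname{artanh}m_i\le t+\sum_jJ_{ij}m_j. \tag{S17}$$
To verify it, multiply the couplings at $i$ by $x\in[0,1]$, and write $\langle\cdot\rangle_x$ for the resulting average in the field $t$. By Griffiths' inequalities,
$$\frac{d\langle\xi_i\rangle_x}{dx}=\sum_jJ_{ij}\big(\langle\xi_j\rangle_x-\langle\xi_i\rangle_x\langle\xi_i\xi_j\rangle_x\big)\le\big(1-\langle\xi_i\rangle_x^2\big)\sum_jJ_{ij}m_j .$$
Integrating from $\langle\xi_i\rangle_0=\tanh t$ gives (S17). Dividing (S17) by $t$ and letting $t\to0$ gives $a_i\le1+Bv/N$, and so the first claim.

Conditioning on all spins but $i$ gives $a_i=\langle M\tanh y_i\rangle+\langle\operatorname{sech}^2y_i\rangle$. Griffiths' first inequality gives $\langle y_i^4\rangle\le(B/N)^4\langle M^4\rangle$. By Hölder's inequality,
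$$\sum_jJ_{ij}a_j-a_i\le\langle M(y_i-\tanh y_i)\rangle\le\tfrac13\langle|M|\,|y_i|^3\rangle\le\frac{B^3v^2}{N^3}.$$
Multiply (S17) by $a_i$ and sum over $i$. Using $\operatorname{artanh}x\ge x+x^3/3$, the symmetry of $J$, and $m\le tv$, we get
$$\frac13\sum_ia_im_i^3\le tv\Big(1+\frac{B^3v^2}{N^3}\Big).$$
On the other hand, $\sum_ia_im_i^3\ge\sum_im_i^4/t\ge m^4/(tN^3)$. Combining the two bounds gives the second claim. ∎

### Small delays require amplification without saturation

Let $\gamma=\operatorname{sech}^2B$. First choose $u$ so large that
$$3(B^3+1)/u^2<(\gamma/12)^4. \tag{S18}$$
Then choose $\delta_*>0$ so small that
$$4e^{u^2}\sqrt{\delta_*/\gamma}\le\gamma/6,\qquad r(1+B)\sqrt{\delta_*/\gamma}\le1/2 .$$
Finally, take $N\ge N_0=\max\{u^2,\ 4r^2(1+B)^2/\gamma^2\}$.

Call a pool *good* if its delay is at most $\delta_*$. Suppose that fewer than $N/(2+2B)$ neurons lie outside good pools. Put $a_P=\sum_{i\in P}a_i$. By the first part of (S16),
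$$\sum_{P\text{ good}}a_P\ge v/2. \tag{S19}$$

The delay is unchanged if we replace $S$ by $M=2S+\text{const}$, and $Y$ by $2Y=\sum_{i\in P}\xi_i$. Here $4w_i=\operatorname{sech}^2y_i\in[\gamma,1]$, so $\hat A=\mathcal E(M,M)$ lies in $[\gamma N,N]$. For a good pool, (S2) reads
$$\Big|\sum_{i\in P}\langle\xi_if\rangle-\frac{a_P}{\hat A}\,\mathcal E(M,f)\Big|\le a_P\sqrt{\frac{\delta_*\,\mathcal E(f,f)}{\gamma N}}. \tag{S20}$$

*Amplification.* Take $f=\xi_j$ for some $j$ in a good pool $P$. The sum on the left of (S20) is at least $1$, and $\mathcal E(M,\xi_j)=\mathcal E(\xi_j,\xi_j)\le1$. Thus
$$1\le r(1+B)\frac vN\Big(\frac1{\gamma N}+\sqrt{\frac{\delta_*}{\gamma N}}\Big)\le\frac v{N^{3/2}}. \tag{S21}$$

*No saturation.* Take $f=e^{tM}$ with $t=u/\sqrt v\le1$. Since $\partial_if=2c_i\sinh(t)\,e^{t(M-\xi_i)}$,
$$\mathcal E(M,f)\ge\frac\gamma3Nt\,\langle e^{tM}\rangle,\qquad \mathcal E(f,f)\le16Nt^2\langle e^{2tM}\rangle\le16Nt^2e^{2u^2}.$$
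Insert these bounds in (S20) and divide by $\langle e^{tM}\rangle\ge1$. For every good pool,
$$\sum_{i\in P}m_i(t)\ge t\,a_P\Big(\frac\gamma3-4e^{u^2}\sqrt{\delta_*/\gamma}\Big)\ge\frac\gamma6\,t\,a_P .$$
All $m_i$ are nonnegative, so (S19) gives $m(t)/(tv)\ge\gamma/12$. But (S16) and (S21) give $(m(t)/tv)^4\le3(B^3+1)/u^2$. This contradicts (S18) and proves Theorem 4. ∎
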